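# Exact Local Structures Do Not Yield a Good Global Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that assembling local structures into a Bayesian network (BN) is intractable, even approximately. The data come from a fully observed BN on $n$ binary nodes, with Markov blankets of constant size $l$ and conditional probabilities bounded away from zero. The learner receives every Markov blanket, the exact density, and exact marginals on request. It may return a network with a linear number of parents per node. Unless NP = RP, no polynomial-time learner can guarantee more than an $l^{-\Omega(1)}$ fraction of the score by which the true network beats the empty graph. Under the gap exponential time hypothesis, doing better takes time $2^{\Omega(n)}$, as exact global search does. A simple local rule achieves the fraction $1/(l+1)$, so the best efficiently achievable fraction is $l^{-\Theta(1)}$. For learners that work from samples, the lower bounds also hold for faithful networks.

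## 1. Introduction

Bayesian networks are widely used for prediction, feature selection and causal discovery. Finding a network of optimal score on $n$ variables takes about $2^n$ steps by dynamic programming (Silander & Myllymäki, 2006), which restricts exact learning to small problems.

Local-to-global methods try to avoid this cost by learning the neighborhood of each node and then combining the results (Margaritis & Thrun, 1999; Tsamardinos et al., 2006; Niinimäki & Parviainen, 2012). The graph growing algorithm of Gao et al. (2017) aims at a score close to the optimum, at a cost exponential only in the neighborhood size. Its analysis assumes faithfulness and infinite data, and its authors note that nothing is guaranteed otherwise. This paper asks whether any method can reach their goal without those assumptions.

There is a natural reason to expect so. When Markov blankets have constant size and conditional probabilities are bounded away from zero, the local problems are easy. Abbeel et al. (2006) learn such a distribution in polynomial time, without faithfulness. Their output is a factor graph, so all that remains is to turn it into a directed model.

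Existing lower bounds do not settle this step. Chickering (1996) proved that exact score maximization is NP-hard, and Ordyniak & Szeider (2013) did so for arbitrary scores on a super-structure of degree four. Dasgupta (1999) showed that the best polytree is hard to approximate within some constant factor. Closest to our setting, Chickering et al. (2004) proved that minimizing the number of parameters is NP-hard in the large-sample limit, and Bhattacharyya et al. (2024) extended this to inputs promised to have a small network. None of these statements rules out recovering almost all the score of a sparse BN by using somewhat more parents. Risteski & Vuong (2026) give cryptographic hardness for learning to sample Ising models, a different class of targets. On the positive side, Ziegler (2008) gives an approximation ratio inversely proportional to the parent limit.

We show that the assembly step stays hard when the local information is exact and the demands on the output are very weak. The learner may use $\Omega(n)$ parents per node, and it need only capture an $l^{-c}$ fraction of the attainable improvement over the empty graph. Theorem 2 shows that this is NP-hard and, under a standard hypothesis, requires exponential time. Our distributions are easy to sample and to evaluate, so the difficulty lies in finding the directed graph.

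**Notation:** Logarithms are in base two. $H$ denotes entropy, $I$ mutual information, and $H_2$ the binary entropy function. Bits and bit vectors are added over $\mathbb F_2$. We write $[m]=\{1,\dots,m\}$, and $X_{\mathbf B}$ for the restriction of a vector $X$ to a node set $\mathbf B$.

## 2. Technical Preliminaries

Let $p$ be a strictly positive distribution of a binary vector $X$ indexed by a set $\mathbf V$ of $n$ nodes. A BN consists of a directed acyclic graph (DAG) $G$ and a conditional table for each node $v$ given its parents $\mathbf{Pa}_v$. The *Markov blanket* $\mathbf{MB}_v$ is the smallest set given which $X_v$ is independent of the other nodes. If $p$ factorizes over $G$, it is contained in the set of parents, children and spouses of $v$ (Pearl, 1988).

Let $\mathcal B(l,\gamma)$ be the class of distributions of BNs in which every node has at most $l$ parents, children and spouses in total, and every table entry is at least $\gamma$.

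As the sample grows, the log-likelihood, BIC and log-BDeu scores of $G$, taken per sample, converge to $-\sum_v H(X_v\mid X_{\mathbf{Pa}_v})$. The improvement over the empty graph and its largest possible value are

$$\operatorname{gain}(G)=\sum_v I(X_v;X_{\mathbf{Pa}_v}),\qquad \mathrm{OPT}=\sum_v H(X_v)-H(X).$$

Any DAG over which $p$ factorizes attains $\mathrm{OPT}$. For a network $q$ with specified tables, put $\operatorname{gain}(q)=\mathrm{OPT}-\mathrm{KL}(p\|q)$. This equals $\operatorname{gain}(G)$ when the tables on $G$ are the conditionals of $p$.

A positive network $q$ has *order at most $k$* if each $\log q(x_v\mid x_{\mathbf{Pa}_v})$ is a sum of terms that each involve at most $k$ nodes of $\{v\}\cup\mathbf{Pa}_v$. This holds when all in-degrees are below $k$. Networks that are not positive have infinite divergence from $p$ and can be ignored.

**Lemma 1.** ***Loss on a Prefix.*** *Let $q$ have order at most $k$, and let $\mathbf B$ be a prefix of a topological order of its DAG. Suppose $X'_{\mathbf S}$ and $X_{\mathbf S}$ have the same law for all $\mathbf S\subseteq\mathbf B$ with $|\mathbf S|\le k$. Then $\mathrm{KL}(p\|q)\ge H(X'_{\mathbf B})-H(X_{\mathbf B})$.*

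*Proof.* The marginal $q_{\mathbf B}$ is the product of the tables of the nodes in $\mathbf B$. Hence $\log q_{\mathbf B}$ has the same expectation at $X_{\mathbf B}$ and at $X'_{\mathbf B}$. Marginalization does not increase divergence, and cross-entropy is at least entropy, so

$$\mathrm{KL}(p\|q)\ge \mathbb E[-\log q_{\mathbf B}(X'_{\mathbf B})]-H(X_{\mathbf B})\ge H(X'_{\mathbf B})-H(X_{\mathbf B}).\qquad\square$$

A *fully informed learner* is a randomized algorithm that receives all Markov blankets and the normalized density of $p$, written as a product of constant-size factors. It can draw samples. It can also request the exact marginal on any set $\mathbf S$, at a cost of $2^{|\mathbf S|}$ steps. In particular, it can run an exact structure learner with infinite data on any subset it can afford.

The randomized *gap exponential time hypothesis*, Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017), concerns 3-CNF formulas with $m$ variables and $O(m)$ clauses. It asserts that, for some $\eta>0$, time $2^{\Omega(m)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses. We reduce from the following standard variant.

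**Lemma 2.** ***Gap Constraint Systems.*** *For every $\delta\in(0,1/10]$ there are $t=O(\log(1/\delta))$ and $\Delta=\delta^{-O(1)}$ for which the following problem is NP-hard and, under Gap-ETH, needs time $2^{\Omega(m)}$. The input has $m$ Boolean variables and $L$ constraints, with $m\le L\le\Delta m$. Each constraint has a scope of at most $t$ variables and at least two satisfying assignments. Each variable lies in at most $\Delta$ scopes. The task is to distinguish satisfiable systems from those in which every assignment satisfies fewer than $\delta L$ constraints.*

*Proof.* The gap problem for 3-CNF is NP-hard (Arora et al., 1998). A reduction of linear size bounds the number of occurrences of each variable and keeps a constant gap $\eta$ (Papadimitriou & Yannakakis, 1991). Discard unused variables.

Place a constant-degree expander on the clauses, with nontrivial normalized eigenvalues at most $1/2$ in absolute value. For each walk of $r$ steps, take the conjunction of its clauses as a constraint. At most a $(1-\eta/2)^r$ fraction of walks avoid a set of density $\eta$ (Alon et al., 1995), so $r=O(\log(1/\delta))$ suffices. If some conjunction is unsatisfiable, the answer is known. Otherwise add one irrelevant variable to each scope, spreading these evenly over the existing variables. □

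## 3. Hardness of Local-to-Global BN Structure Learning

We first turn a constraint system into a distribution whose local structure is easy to compute, and show that a satisfying assignment gives a sparse BN for it. We then show that any network with appreciable gain reveals a good assignment.

Almost all the dependence in the distribution lies in noisy parity relations between groups of *shares* and certain hidden *keys*. To benefit from a relation, a network must expose the keys before it places the last share of the group. A key, however, is exposed only by placing other shares. Choosing which shares to postpone amounts to solving the constraint system.

Throughout, $\delta\le1/10$ is a fixed rational and $m$ is sufficiently large. "Variable" refers to the constraint system and "node" to the BN.

### 3.1. The Local Structure

Set

$$\delta'=\delta2^{-t},\qquad s=2\lceil\log(2/\delta')\rceil,\qquad \omega=\delta/(2\Delta).$$

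Fix vectors $\beta_1,\dots,\beta_\Lambda\in(\mathbb F_2^s)^t$, with $2s/\delta\le\Lambda\le\delta^{-O(1)}$, on which every nontrivial character has average at most $\delta'/4$ in absolute value. This is a small-bias family (Naor & Naor, 1993), and random vectors give one by Hoeffding's inequality.

Expanding an indicator in characters shows that a subspace of codimension $s/2$ contains at most a fraction $2^{-s/2}+\delta'/4<\delta'$ of the family. Therefore

$$\text{any }\delta'\Lambda\text{ or more of the }\beta_\lambda\text{ span a subspace of codimension less than }s/2.\tag{1}$$

Make $\Lambda$ copies $j=(u,\lambda)$ of each constraint $u$ and call them *rows*. There are $R=\Lambda L$ rows. With $Q=\Lambda\Delta$,

$$2sm\le\delta R,\qquad R\le Qm.\tag{2}$$

Let $O_j$ be the scope of row $j$ and $S_j$ its set of satisfying assignments. Order each constraint's scope. For the $r$-th variable $i$ of $O_j$, let $\beta_{j,i}\in\mathbb F_2^s$ be the $r$-th block of $\beta_\lambda$.

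Each variable will have $s$-bit keys, whose bits are indexed by $b=(i,r)\in[m]\times[s]$. Row $j$ will read a set $N_j$ of key bits, chosen by the next lemma. The proof uses the limited independence of sparse parities (see Alekhnovich, 2003) and a closure argument of the kind used in proof complexity (Alekhnovich et al., 2005).

**Lemma 3.** ***Independence of Sparse Parities.*** *There are $D=\delta^{-O(1)}$ and $\rho_0>0$, and a randomized polynomial-time construction of sets $N_j\subseteq[m]\times[s]$, such that each set has at most $D$ elements and each element lies in at most $D$ sets. With probability $1-o(1)$ the following holds.*

*Take any $U\subseteq[m]$ with $|U|\ge\omega m$, any nonzero $y_i\in\mathbb F_2^s$ for $i\in U$, and any matrix $M\in\mathbb F_2^{R\times U}$ satisfying*

$$M_{ji}=\sum_{r:(i,r)\in N_j}y_{i,r}\qquad\text{whenever } i\notin O_j.$$

*Then there is $U'\subseteq U$ such that the restriction of $M$ to the columns $U'$ has at most $m$ zero rows, and any $\rho_0m$ or fewer of its other rows are linearly independent.*

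*Proof.* Put

$$d=\left\lceil\frac{128s(s+Q)(t+3)}{\omega^2}\right\rceil,\quad D=\left\lceil\frac{4Qd}{\omega}\right\rceil,\quad \rho_0=\frac1{12Q(d+t)^4},\quad z=\frac{\omega m}{8(t+3)}.$$

Each row draws $d$ independent uniform *slots* from $[m]\times[s]$. A variable is *overloaded* if it occurs in more than $D$ slots. At most $\omega m/4$ variables are overloaded. Let $N_j$ be the set of slots of row $j$ whose variables are not overloaded. We establish two properties of the slots.

First, for $y\in(\mathbb F_2^s)^m$, call a slot $(i,r)$ *live* if $y_{i,r}=1$. Call a row *light* if it has at most three live slots. If $y$ has at least $\omega m/2$ nonzero blocks, each slot is live with probability at least $\omega/(2s)$. By the Chernoff bound, a row is then light with probability at most $e^{-\omega d/(16s)}$. So the probability that some such $y$ has at least $z$ light rows is at most

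$$2^{sm}2^{Qm}e^{-\omega dz/(16s)}\le(2/e)^{(s+Q)m}.$$

Second, take a set of $h\le\rho_0m$ rows and reveal their slots in turn. A slot *repeats* if its variable lies in one of their scopes or occurred in an earlier slot. This has conditional probability at most $(d+t)h/m$. The probability that some set of $h$ rows has at least $2h$ repeats is at most

$$\left(\frac{eQm}{h}\right)^h\binom{dh}{2h}\left(\frac{(d+t)h}{m}\right)^{2h}\le\left(\frac{h}{2\rho_0m}\right)^h.$$

These bounds sum to $o(1)$ over $1\le h\le\rho_0m$. Call a slot *private* if its variable occurs in no scope and no other slot of the $h$ rows. A slot that is not private either repeats or is the first occurrence of a variable that repeats later. So, with probability $1-o(1)$, every such set has fewer than $4h$ slots that are not private.

Assume both properties. Start with $U'$ equal to $U$ minus the overloaded variables, and always treat $y_i$ as zero outside $U'$. While some unmarked row is light, mark it, and delete from $U'$ its scope and the variables of its live slots. A marked row remains light and is zero on $U'$.

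Each step deletes at most $t+3$ variables. After $\lceil z\rceil\le2z$ steps we would still have $|U'|\ge\omega m/2$, contradicting the first property. The process therefore stops with fewer than $z\le m$ marked rows.

Any $h$ unmarked rows, with $1\le h\le\rho_0m$, have at least $4h$ live slots. One of these is private. The column of its variable has exactly one nonzero entry among the $h$ rows, so the rows do not sum to zero. □

The BN has one *share* node $C_{j,\sigma}$ for each row $j$ and each $\sigma\in S_j$. For $\alpha\in\{0,1\}$, define the row parities and the *masks*

$$P_j=\sum_{\sigma\in S_j}C_{j,\sigma},\qquad \mu_{i,\alpha}(C)=\sum_{j:\,i\in O_j}\ \sum_{\sigma\in S_j:\,\sigma(i)\ne\alpha}C_{j,\sigma}\,\beta_{j,i}\ \in\mathbb F_2^s.$$

Thus $\mu_{i,\alpha}$ involves only shares whose assignments disagree with giving variable $i$ the value $\alpha$.

Choose a rational $\zeta>0$ with $(D+1)\zeta\le1/2$ and $H_2((D+1)\zeta)\le\delta$, and put $\theta=1-2\zeta$. Algorithm 1 defines $p$. We write $Y_{i,\alpha}\in\mathbb F_2^s$ for the vector of bits $Y_{(i,r),\alpha}$, and likewise for $A$.

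---

**Algorithm 1** `Generate`

**Input:** a constraint system and the sets $N_j$

1. {two versions of each key} For each key bit $b$, independently:
   - draw $Y_{b,0}$ uniformly;
   - for each $j$ with $b\in N_j$, draw $E_{b,j}\sim\mathrm{Bernoulli}(\zeta)$ and set $Z_{b,j}=Y_{b,0}+E_{b,j}$;
   - draw $Y_{b,1}$ afresh from the conditional law of $Y_{b,0}$ given $Z_b=(Z_{b,j})_j$.
2. {noisy parities} For each row $j$, independently, draw $F_j\sim\mathrm{Bernoulli}(\zeta)$. Draw its shares uniformly subject to $P_j=F_j+\sum_{b\in N_j}Z_{b,j}$.
3. {masking} Set $A_{i,\alpha}=Y_{i,\alpha}+\mu_{i,\alpha}(C)$ for all $i,\alpha$.

**Return:** $X=(A,E,C)$

---

The nodes are the bits of $A$, $E$ and $C$. The quantities $Y,Z,P,F$ are linear functions of $X$.

Let $\tau_b$ be the joint law of $(Y_{b,0},Z_b)$. The law of $(Y_{b,0},Y_{b,1},Z_b)$ is

$$\pi_b(y_0,y_1,z)=\frac{\tau_b(y_0,z)\,\tau_b(y_1,z)}{\tau_b(0,z)+\tau_b(1,z)}.$$

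It is symmetric in $y_0,y_1$, and is unchanged when all its input bits are flipped. The density of $X$ is

$$p=\prod_b\pi_b(Y_{b,0},Y_{b,1},Z_b)\ \prod_j2^{1-|S_j|}\,\frac{1+\theta(-1)^{F_j}}2.\tag{3}$$

**Lemma 4.** ***Availability of Local Information.*** *We have $n=\Theta(m)$ and*

$$(1-2\delta)R\le\mathrm{OPT}\le(1+\delta)R.$$

*Without knowing a satisfying assignment, one can simulate a fully informed learner that runs for $T$ steps in time $(Tn)^{O(1)}$, with error probability $o(1)$.*

*Proof.* The number of nodes lies between $2sm$ and $2sm+(D+2^t)R$. Every share is uniform, since $|S_j|\ge2$. Also

$$H(X)=H(E)+H(Y\mid E)+\sum_j(|S_j|-1)+RH_2(\zeta).$$

The bits of $E$ are independent. Both $H(Y\mid E)$ and the sum of the entropies of the bits of $A$ lie in $[0,2sm]$. Hence $|\mathrm{OPT}-R(1-H_2(\zeta))|\le2sm$, and (2) gives the bounds.

Each factor of (3) involves boundedly many nodes, and each node occurs in boundedly many factors. So every full conditional, and hence every Markov blanket, can be computed directly.

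Algorithm 1 draws from rational distributions of constant size, so it can be run with exponentially small error. Finally, each node is a function of boundedly many independent sources of constant size. The exact marginal on $\mathbf S$ is obtained by enumerating $2^{O(|\mathbf S|)}$ source values. □

Algorithm 1 starts from the keys, which are not nodes. A satisfying assignment lets us generate the same distribution directly on the nodes. The last stage below is a sequence of arc reversals (Shachter, 1986), arranged so that parent sets do not grow.

**Lemma 5.** ***Existence of a Sparse Network.*** *There are $l=\delta^{-O(1)}$ and $\gamma>0$, depending only on $\delta$, such that $p\in\mathcal B(l,\gamma)$ whenever the constraint system is satisfiable.*

*Proof.* Let $w$ be a satisfying assignment. In row $j$, call the share indexed by $w|_{O_j}$ *late* and the others *early*. For $b=(i,r)$, put $Y_b^*=Y_{b,w_i}$. The mask $\mu_{i,w_i}$ contains no late share, so $Y_b^*$ is a function of $A_{b,w_i}$ and early shares.

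Number the key bits $1,\dots,sm$. For $0\le b\le sm$, define

$$\psi_j^{(b)}=\frac12\Bigg[1+\theta(-1)^{P_j}\prod_{\substack{b'\in N_j\\ b'\le b}}(-1)^{Z_{b',j}}\prod_{\substack{b'\in N_j\\ b'>b}}\theta(-1)^{Y^*_{b'}}\Bigg]\in[\zeta,1-\zeta].$$

For $b\ge1$, define

$$\kappa_b=2\pi_b(Y_{b,0},Y_{b,1},Z_b)\prod_{j:\,b\in N_j}\frac{\psi_j^{(b)}}{\psi_j^{(b-1)}}.$$

The products telescope, so (3) becomes

$$p=\Big(2^{-sm}\prod_j2^{1-|S_j|}\Big)\ \prod_j\psi_j^{(0)}\ \prod_b\kappa_b.\tag{4}$$

We show that (4) is a directed factorization in three stages.

The first factor is the uniform law on the early shares and the nodes $A_{b,w_i}$.

Next, $\psi_j^{(0)}$ depends only on these nodes and the late share of row $j$. It sums to one over that share, so it is a conditional table for it.

Finally, take the key bits $b=(i,r)$ in order. Given all shares and $A_{b,w_i}$, the values of the block $(A_{b,1-w_i},(E_{b,j})_j)$ correspond bijectively to those of $(Y_{b,1-w_i},Z_b)$. Every other node in $\kappa_b$ has already been generated. The factor $2\pi_b$ is the conditional law of $(Y_{b,1-w_i},Z_b)$ given $Y_b^*$.

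By the symmetry of $\pi_b$, under this law the signs $(-1)^{Z_{b,j}}$ are independent with mean $\theta(-1)^{Y_b^*}$, for either value of $w_i$. Each $\psi_j^{(b)}$ is affine in its own sign. Thus $\prod_{j:b\in N_j}\psi_j^{(b)}$ has expectation $\prod_{j:b\in N_j}\psi_j^{(b-1)}$, and $\kappa_b$ sums to one over the block. The chain rule splits it into single-node tables.

Each $\psi_j^{(0)}$ and $\kappa_b$ involves a number of nodes polynomial in $s,2^t,\Delta,\Lambda,D$, and each node occurs in polynomially many of them. This gives $l=\delta^{-O(1)}$. All these factors are bounded below by a constant depending only on $\delta$. A single-node conditional within a block is at least the smallest probability of that block, which gives $\gamma$. □

### 3.2. From a Global Network to an Assignment

Let $\mathbf B$ be a prefix of a topological order of a learned DAG. A *type* is a pair $(u,\sigma)$ of a constraint and one of its satisfying assignments. It has $\Lambda$ shares, one in each copy of $u$. Relative to $\mathbf B$:

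- a type is *open* if at least $\delta'\Lambda$ of its shares lie outside $\mathbf B$;
- a variable is *undecided* if one open type assigns it $0$ and another assigns it $1$;
- a row is *complete* if all its shares lie in $\mathbf B$.

---

**Algorithm 2** `ReadAssignment`

**Input:** a topological order of the nodes

1. Let $\mathbf B$ be the shortest prefix that leaves at most $2\omega m$ variables undecided.
2. If open types assign exactly one value to variable $i$, let $w_i$ be that value. Otherwise let $w_i=0$.

**Return:** $w$

---

We first show that the key of an undecided variable can be changed without changing any node in $\mathbf B$. Recall that $Y$, $P$ and $F$ are linear maps on $\mathbb F_2^{\mathbf V}$.

**Lemma 6.** ***Hidden Keys.*** *For each undecided variable $i$ there are a nonzero $y_i\in\mathbb F_2^s$ and a vector $x^{(i)}\in\mathbb F_2^{\mathbf V}$ with the following properties. The vector $x^{(i)}$ is supported on shares outside $\mathbf B$, in rows whose scopes contain $i$. At $x^{(i)}$ we have $Y_{i,0}=Y_{i,1}=y_i$, and all other keys are zero.*

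*Proof.* Take an open type $(u,\sigma)$ whose scope contains $i$. By (1), the vectors $\beta_\lambda$ belonging to its shares outside $\mathbf B$ span a subspace of codimension less than $s/2$. Intersect it with the subspace of vectors supported on the block of $i$. The result can be identified with a subspace $W_\sigma\subseteq\mathbb F_2^s$ of codimension less than $s/2$.

For each $y\in W_\sigma$, flipping a suitable set of these shares adds $y$ to $\mu_{i,1-\sigma(i)}$ and changes no other mask.

Apply this to two open types that give $i$ opposite values. Their subspaces intersect in codimension less than $s$, so they contain a common $y_i\ne0$. Let $x^{(i)}$ be the sum of the two flip patterns. Its $A$-part is zero, so its keys equal its masks. □

The next lemma shows that, when many keys are hidden, a network of low order misses the dependence among the complete rows. Put $k=\lfloor\rho_0m/Q\rfloor=\Omega(n)$.

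**Lemma 7.** ***Loss from Complete Rows.*** *Assume the conclusion of Lemma 3. Let $q$ have order at most $k$. Suppose a prefix $\mathbf B$ of one of its topological orders leaves at least $\omega m$ variables undecided and has $R'$ complete rows. Then*

$$\mathrm{KL}(p\|q)\ge(1-\delta)(R'-m)-sm.$$

*Proof.* By the flip symmetry of $\pi_b$, the density (3) depends only on $E$, $F$ and the sums $Y_{b,0}+Y_{b,1}$. Call a vector *null* if all these linear maps vanish on it. Adding a fixed null vector to $X$ preserves its law.

For each row $j$, choose one of its shares. Let $g^{(j)}$ flip that share and also flip each bit of $A$ whose mask changes as a result. Then $Y$ and $E$ vanish on $g^{(j)}$, while $P(g^{(j)})$ and $F(g^{(j)})$ both equal the $j$-th unit vector. Each node lies in the support of at most $\Delta\Lambda=Q$ of these vectors.

Let $U$ be the set of undecided variables, and put $M_{ji}=F_j(x^{(i)})$. By Lemma 6,

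$$M_{ji}=P_j(x^{(i)})+\sum_{r:(i,r)\in N_j}y_{i,r},$$

and the first term vanishes if $i\notin O_j$. So Lemma 3 applies. Restrict $M$ to the columns $U'$ that it provides. For every $a\in\mathbb F_2^{U'}$, the vector

$$\sum_{i\in U'}a_ix^{(i)}+\sum_j(Ma)_j\,g^{(j)}\tag{5}$$

is null, and its first sum vanishes on $\mathbf B$.

Let $J$ be the set of complete rows that are nonzero in $M$, so $|J|\ge R'-m$. Draw $\xi\in\mathbb F_2^R$ uniformly among vectors supported on $J$, independently of $X$, and set

$$X'=X+\sum_j\xi_jg^{(j)}.$$

We claim that $X'_{\mathbf S}$ has the law of $X_{\mathbf S}$ whenever $\mathbf S\subseteq\mathbf B$ and $|\mathbf S|\le k$. Fix $\xi$. At most $Qk\le\rho_0m$ of the vectors $g^{(j)}$ meet $\mathbf S$. Among the corresponding rows of $M$, the nonzero ones are linearly independent, and $\xi$ vanishes on the zero ones. Hence some $a$ satisfies $(Ma)_j=\xi_j$ on all these rows. The shift $X'-X$ then agrees on $\mathbf S$ with the null vector (5), which proves the claim.

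It remains to compare entropies. Since the rows of $J$ are complete, $X_{\mathbf B}$ determines, and is determined by, the pair

$$P_J=(P_j)_{j\in J},\qquad W=\Big(X+\sum_{j\in J}P_jg^{(j)}\Big)_{\mathbf B}.$$

Passing to $X'$ leaves $W$ unchanged and adds an independent uniform vector to $P_J$. Therefore

$$H(X'_{\mathbf B})=H(W)+|J|,\qquad H(X_{\mathbf B})\le H(W)+H(P_J).$$

Each $P_j$ differs from $\sum_{b\in N_j}Y_{b,0}$ with probability at most $(D+1)\zeta$. Conditioning on the $sm$ bits $Y_{b,0}$ gives $H(P_J)\le sm+\delta|J|$. Lemma 1 completes the proof. □

**Theorem 1.** ***Soundness.*** *Assume the conclusion of Lemma 3. If $q$ has order at most $k$ and $\operatorname{gain}(q)\ge9\delta\,\mathrm{OPT}$, then `ReadAssignment`, given any topological order of $q$, returns an assignment satisfying at least $\delta L$ constraints.*

*Proof.* Suppose $w$ satisfies fewer than $\delta L$ constraints. At most $2\omega m\Delta\le\delta L$ constraints contain an undecided variable. Any other constraint with an open type $(u,\sigma)$ is satisfied, because $w$ agrees with $\sigma$. Thus at least $(1-2\delta)L$ constraints have no open type.

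Each of these constraints has fewer than $2^t\delta'\Lambda=\delta\Lambda$ incomplete rows. So $R'\ge(1-3\delta)R$, and in particular $\mathbf B$ is nonempty.

The preceding prefix left more than $2\omega m$ variables undecided. Adding one node closes at most one type, which affects at most $t$ variables. Hence $\mathbf B$ leaves at least $\omega m$ variables undecided. Lemma 7 and (2) give

$$\mathrm{KL}(p\|q)\ge(1-\delta)(1-4\delta)R-sm\ge(1-6\delta)R.$$

By Lemma 4, $\operatorname{gain}(q)\le7\delta R<9\delta\,\mathrm{OPT}$, a contradiction. □

We can now prove the main result.

**Theorem 2.** ***Inapproximability with Exact Local Information.*** *Assume $\mathrm{NP}\ne\mathrm{RP}$. There is $c>0$ such that, for every sufficiently large constant $l$, there are $\gamma,\rho>0$ for which no fully informed learner can do the following in polynomial time:*

> *For every $p\in\mathcal B(l,\gamma)$ with $\mathrm{OPT}\ge\rho n$, return with probability at least $2/3$ a DAG $G$ of in-degree at most $\rho n$ such that $\operatorname{gain}(G)\ge l^{-c}\,\mathrm{OPT}$.*

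*Assuming Gap-ETH, the same statement holds with time $2^{\rho n}$ in place of polynomial time.*

*Proof.* Let $\delta^{-c_1}$ bound the blanket size in Lemma 5. Take $\delta=1/\lfloor l^{1/c_1}\rfloor$ and $c=1/(2c_1)$. For large $l$ we have $\delta\le1/10$ and $l^{-c}\ge10\delta$. By Lemma 4, we can choose $\rho$ so that $\rho n+1\le k$ and $\mathrm{OPT}\ge2\rho n$ for all large $m$.

Given an instance of Lemma 2, construct $p$ and simulate the learner for its allotted time. Apply `ReadAssignment` to its output, and accept exactly when the assignment satisfies at least $\delta L$ constraints.

A negative instance is never accepted. For a satisfiable instance, Lemma 5 puts $p$ in $\mathcal B(l,\gamma)$. By Lemma 3 and Theorem 1, it is accepted with probability at least $2/3-o(1)$. A polynomial-time learner therefore gives NP = RP.

A learner running in time $2^{\rho n}$ gives an algorithm running in time $2^{O(\rho m)}$, where the implicit constant does not depend on $\rho$. For small enough $\rho$, this contradicts Gap-ETH. □

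### 3.3. Case Study

Consider a fragment with two constraints, $w_1\ne w_2$ and $w_1=w_2$. Rows of the first have shares labeled $01$ and $10$. Rows of the second have shares labeled $00$ and $11$.

Suppose a network postpones only the shares labeled $01$. It can compute $\mu_{1,0}$ and $\mu_{2,1}$, so it obtains one version of each key. Once the keys elsewhere are available, it can predict the postponed shares. But it has already completed every row of the second constraint.

If it also postpones the shares labeled $00$, both masks of variable $2$ involve missing shares. That variable is undecided, and Lemma 6 hides part of its key. The sets $N_j$ read keys from across the whole system, so a small constant fraction of such conflicts makes almost all rows unpredictable from small parent sets.

### 3.4. Complexity and Performance Discussion

The time bound of Theorem 2 is tight up to the constant in the exponent, since dynamic programming attains $\mathrm{OPT}$ in time $2^n\operatorname{poly}(n)$. The in-degree bound is tight up to a constant factor, since the complete DAG attains $\mathrm{OPT}$. The ratio is tight up to the value of $c$. A comparable ratio follows from Ziegler (2008), and the following argument obtains one from the blankets alone.

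**Lemma 8.** ***A Local Assembly Rule.*** *For $p\in\mathcal B(l,\gamma)$, a fully informed learner can find in polynomial time a DAG of in-degree at most $l$ and gain at least $\mathrm{OPT}/(l+1)$.*

*Proof.* For positive $p$, the blanket relation is symmetric (Pearl, 1988). Color its graph greedily with $l+1$ colors. For each color, form the DAG in which nodes of that color take their blankets as parents and all other nodes have none. The gains of these DAGs sum to $\sum_vI(X_v;X_{\mathbf V\setminus\{v\}})$. By the chain rule this is at least $\mathrm{OPT}$. Return the best of them. □

The reduction has three further consequences. In each, $\rho$ and $\gamma$ may be decreased.

**Corollary 1.** ***Faithful Networks.*** *For learners that receive only samples, Theorem 2 holds even if the generating network is promised to be faithful.*

*Proof.* On a fixed DAG, the unfaithful parameters have measure zero (Meek, 1995). Perturb the network of Lemma 5 to a faithful one with distribution $\tilde p\in\mathcal B(l,\gamma/2)$, within total variation distance $2^{-n}$ of $p$. For $\rho<1/2$, supplying samples from $p$ in place of $\tilde p$ changes the learner's success probability by $o(1)$.

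Every marginal entropy changes by at most $n2^{-n}+H_2(2^{-n})$. Hence $\mathrm{OPT}$ and all gains change by $o(1)$. The slack between $10\delta$ and $9\delta$ absorbs this. □

This is compatible with consistency in the infinite-data limit. It shows that, under Gap-ETH, faithfulness alone gives no such score guarantee in subexponential time, for graph growing or any other method.

**Corollary 2.** ***Unrestricted In-Degree.*** *The in-degree restriction in Theorem 2 can be dropped if the learner returns a network $q$, judged by $\operatorname{gain}(q)$, whose conditionals are written out as tables or decision trees.*

*Proof.* Tables are special cases of trees, and we may assume that no path tests a node twice. The output has $O(2^{\rho n})$ tree vertices. Cut each tree at depth $k-1$ and put a fair coin at every cut. The resulting network has order at most $k$.

By (3), all full conditionals of $p$ are at least some constant $\gamma'>0$. Each cut is therefore reached with probability at most $(1-\gamma')^{k-1}$, and costs at most one additional bit when reached. For small $\rho$, the gain falls by $o(1)$, so Theorem 1 still applies. □

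**Corollary 3.** ***Exponential Parameter Gap.*** *Given a distribution as in (3), it is NP-hard under randomized reductions to distinguish two cases:*

1. *It is represented exactly by a BN with at most $2^ln$ parameters.*
2. *Every BN $q$ with fewer than $2^{\rho n}$ table parameters has $\mathrm{KL}(p\|q)\ge(1-l^{-c})\,\mathrm{OPT}=\Omega(n)$.*

*Proof.* Satisfiable systems give the first case by Lemma 5. A BN with fewer than $2^{\rho n}$ parameters has in-degree below $\rho n$. So negative instances give the second case with probability $1-o(1)$, by Theorem 1. □

The parameter minimization problem of Chickering et al. (2004) is thus hard to approximate even within a factor $2^{\Omega(n)}$.

## 4. Discussion and Conclusion

We have shown that small Markov blankets make local learning easy without making global learning tractable. Even with exact local information and a sparse true network, the fraction of the optimal gain that can be guaranteed efficiently is $l^{-\Theta(1)}$, unless NP = RP. Linear-size parent sets do not help and, under Gap-ETH, neither does subexponential time. A class that is efficiently learnable as factor graphs (Abbeel et al., 2006) therefore cannot be efficiently learned as Bayesian networks with explicit tables.

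The result is a worst-case statement, and its constants are poor. It does not describe benchmark networks or very small $l$. It does imply that any guarantee of a near-optimal score for a local-to-global method needs a further assumption, such as faithfulness with a quantitative margin. We have not determined the best exponent $c$. The lower bound also does not cover hypotheses with arbitrary circuits as conditionals, or with hidden variables, and Algorithm 1 shows that hidden variables make our instances easy.
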